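# A short proof of the iteration bound for the weighted full-Newton step method in convex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Achache's $O(\sqrt n\,\sigma_C(w^0)\log\frac n\epsilon)$ iteration bound for the weighted full-Newton step method in convex quadratic optimization (CQO), where $\sigma_C(w^0)$ is the ratio of the largest to the smallest initial weight. The hypotheses and parameters are unchanged: $n\ge3$, a strictly feasible start with proximity at most $1/\sqrt2$, and $\theta=1/(2\sqrt n\,\sigma_C(w^0))$. The proof uses the inequality $4ab\le(a+b)^2$ and one scalar identity. Like the original analysis, it takes the Newton step before reducing the weights. A longer computation in an appendix gives the same bound for the opposite order, which appears in the original pseudocode but is not covered by the original proof.

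**Keywords** Convex quadratic optimization; weighted path; full-Newton step; iteration complexity

## 1. Introduction

We study the pair of problems

$$(P)\quad \min_x\Big\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\Big\},$$

$$(D)\quad \max_{x,y,z}\Big\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\Big\},$$

where $Q\in\mathbf R^{n\times n}$ is symmetric, $A\in\mathbf R^{m\times n}$ has rank $m$, $b\in\mathbf R^m$ and $c\in\mathbf R^n$.

Monteiro and Adler [6] obtained a short-step bound of order $\sqrt n$ for CQO by following the central path. For linear optimization (LO), the target-following framework of Jansen et al. [2] allows weighted paths, and hence starting points that are not centered. Achache [1] analyzed a weighted method for CQO in eight lemmas and a corollary. That analysis rescales the Newton system, quotes two norm bounds from [8], and proves positivity by a continuity argument. It then establishes quadratic convergence and estimates the effect of changing the weights. Compact analyses for the central path are given by Mehlhorn and Saxena [4] for LO and by Ma, Végh and Vladu [3, Section 4] for linear complementarity problems. They use smaller updates than [1] and do not yield its theorem.

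Here we prove the main result of [1], its Theorem 3.1, from two short lemmas. Let $\Phi=\sum_i(w_i-x_iz_i)^2/(x_iz_i)$. We show that, whenever $\Phi\le2\min(w)$, a Newton step followed by the update $w:=(1-\theta)w$ satisfies

$$\Phi_{\rm new}\le\tfrac12\Phi+\theta^2e^Tw .$$

This linear recursion is all that the induction needs. There is no rescaling, continuity argument or quadratic convergence lemma, and no external result is used.

Several ingredients are known. The bound on the positive and negative parts of $\Delta x\Delta z$ is classical [5, 8], and Roos [7] uses these parts to estimate the proximity after a step. The sign argument for positivity is taken from [4, Claim 5]. The paper [4] also contains an argument of Karrenbauer that passes through the $\ell_1$ norm of $\Delta x\Delta z$. Identity (5) below is a coordinatewise relative of the exact formula for the barrier update in LO [8]. Our contribution is to combine these ideas into the recursion above.

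Section 2 describes the method, Section 3 contains the proof, and Section 4 concludes. The appendix concerns the order of the two operations within an iteration and is not needed for Section 3.

Products, quotients, square roots and inequalities of vectors are taken entrywise, and $e$ is the all-ones vector. We write $\min(w)$ and $\max(w)$ for the extreme entries of $w$. For a vector $r$ we put $r^+=\max(r,0)$ and $r^-=\max(-r,0)$.

## 2. The weighted path and the Newton direction

Call $(x,y,z)$ *strictly feasible* if $Ax=b$, $A^Ty+z-Qx=c$, $x>0$ and $z>0$. The duality gap at such a point is $x^Tz$, and the point is an *$\epsilon$-approximate solution* if $x^Tz<\epsilon$. The standing assumptions are those of [1].

**Assumption 1.** A strictly feasible point $(x^0,y^0,z^0)$ is given.

**Assumption 2.** $Q$ is positive semidefinite.

The weighted path replaces the optimality condition $xz=0$ by $xz=w$, for weights $w>0$. At a strictly feasible point, the Newton direction toward $w$ solves

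$$A\Delta x=0,\qquad A^T\Delta y+\Delta z-Q\Delta x=0,\qquad z\Delta x+x\Delta z=w-xz. \tag{1}$$

Every solution of the first two equations satisfies

$$\Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0. \tag{2}$$

In the homogeneous version of (1) we have $\Delta z=-(z/x)\Delta x$. Then (2) forces $\Delta x=\Delta z=0$, and the rank condition gives $\Delta y=0$. Hence (1) has exactly one solution. The full step $(x_+,y_+,z_+)=(x+\Delta x,\,y+\Delta y,\,z+\Delta z)$ preserves both equality constraints.

### 2.1. The algorithm

For positive vectors $s$ and $w$, define

$$\Phi(s;w)=\sum_{i=1}^n\frac{(w_i-s_i)^2}{s_i},\qquad \delta(s;w)=\frac12\sqrt{\frac{\Phi(s;w)}{\min(w)}},\qquad \sigma_C(w)=\frac{\max(w)}{\min(w)}.$$

Thus $\delta(xz;w)$ is the proximity measure of [1], where it is also written in terms of $v=\sqrt{xz}$. The condition $\delta\le1/\sqrt2$ means $\Phi\le2\min(w)$.

**Algorithm 2.1**

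> **Input:** $\epsilon>0$, $\theta\in(0,1)$, a strictly feasible $(x^0,y^0,z^0)$, and $w^0>0$ with $\delta(x^0z^0;w^0)\le1/\sqrt2$.
>
> Set $(x,y,z,w):=(x^0,y^0,z^0,w^0)$.
>
> **while** $x^Tz\ge\epsilon$ **do**
>
> (a) solve (1) and set $(x,y,z):=(x_+,y_+,z_+)$;
>
> (b) set $w:=(1-\theta)w$.

**Remark 2.1.** This is the iteration analyzed in [1, Lemmas 3.6 and 3.8], where iterate $k+1$ is computed from the weights $(1-\theta)^kw^0$. The pseudocode in [1] lists (b) before (a), so that its first step aims at $(1-\theta)w^0$. The proximity to that target can exceed the threshold $1/\sqrt2$ required by the analysis in [1]: under the hypotheses of Theorem 3.1 it can approach $1/\sqrt2+1/4$ as $n\to\infty$. Theorem A.1 closes this gap.

## 3. Complexity analysis

In both lemmas, $(x,y,z)$ is strictly feasible, $w>0$, and $r=\Delta x\Delta z$ is formed from the solution of (1). The last equation of (1) gives $x_+z_+=w+r$.

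**Lemma 3.1.** *We have*

$$e^Tr^-\le e^Tr^+\le\tfrac14\Phi(xz;w). \tag{3}$$

*If $e^Tr^+<\min(w)$, then the full step is strictly feasible.*

*Proof.* The first inequality is (2). The second follows by dividing

$$4x_iz_i\,r_i=4(z_i\Delta x_i)(x_i\Delta z_i)\le(z_i\Delta x_i+x_i\Delta z_i)^2=(w_i-x_iz_i)^2$$

by $4x_iz_i$ and summing over the indices with $r_i>0$.

If $e^Tr^+<\min(w)$, then $x_+z_+=w+r>0$, so corresponding entries of $x_+$ and $z_+$ have the same sign. That sign is positive because $zx_++xz_+=w+xz>0$. $\square$

**Lemma 3.2.** *If $\Phi(xz;w)\le2\min(w)$ and $0<\theta<1$, then the full step is strictly feasible and*

$$\Phi\big(x_+z_+;(1-\theta)w\big)\le\theta^2e^Tw+\tfrac12\Phi(xz;w). \tag{4}$$

*Proof.* By (3), $e^Tr^-\le e^Tr^+\le\frac12\min(w)$. So the step is strictly feasible and $s:=x_+z_+=w+r\ge w/2$. Expanding both sides verifies the identity

$$\frac{\big(s_i-(1-\theta)w_i\big)^2}{s_i}=\theta^2w_i+r_i\Big(1-(1-\theta)^2\frac{w_i}{s_i}\Big). \tag{5}$$

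Since $0<w_i/s_i\le2$, the last bracket lies in $[-1,1]$. Sum over $i$ and use $\sum_i|r_i|\le\frac12\Phi(xz;w)$, which follows from (3). $\square$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $n\ge3$ and $0<\epsilon<n$. Put*

$$w^0=\frac{x^0z^0}{2\max(x^0z^0)},\qquad \theta=\frac1{2\sqrt n\,\sigma_C(w^0)},$$

*and suppose that $\delta(x^0z^0;w^0)\le1/\sqrt2$. Then all iterates of Algorithm 2.1 are strictly feasible, and it returns an $\epsilon$-approximate solution after at most*

$$1+\Big\lceil2\sqrt n\,\sigma_C(w^0)\log\frac n\epsilon\Big\rceil$$

*iterations. For $w^0=\frac12e$ this is $O(\sqrt n\log\frac n\epsilon)$.*

*Proof.* Every weight vector $w$ is a multiple of $w^0$, so $e^Tw\le n\,\sigma_C(w^0)\min(w)$. Hence

$$\theta^2e^Tw\le\tfrac14\min(w),\qquad\text{and also}\qquad\theta\le\tfrac38. \tag{6}$$

If $\Phi(xz;w)\le2\min(w)$, then Lemma 3.2 shows that the next iterate is strictly feasible and

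$$\Phi\big(x_+z_+;(1-\theta)w\big)\le\tfrac54\min(w)\le2\min\big((1-\theta)w\big).$$

By induction, this holds at every iteration.

Iteration $k+1$ uses $w=(1-\theta)^kw^0$, and $\max(w^0)=\frac12$. By (3), its duality gap is

$$e^Tw+e^Tr\le\big(n+\tfrac12\big)\max(w)<n\exp(-k\theta).$$

This is below $\epsilon$ once $k\ge\theta^{-1}\log(n/\epsilon)$. $\square$

## 4. Conclusion and further remarks

The iteration bound of [1] follows from the estimate (3) and the identity (5), with the original threshold and update parameter.

The induction uses $\theta$ only through (6). For $n\ge2$, the larger value $\theta=1/(2\sqrt{n\,\sigma_C(w^0)})$ also satisfies (6). With this value and any $w^0>0$ such that $\delta(x^0z^0;w^0)\le1/\sqrt2$, Algorithm 2.1 needs

$$O\Big(\sqrt{n\,\sigma_C(w^0)}\,\log\frac{n\max(w^0)}\epsilon\Big)$$

iterations as $\epsilon\to0$. For LO, this dependence on the weights is known from target-following [2, 8].

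## Appendix. Reducing the weights before the step

The following supplement has no counterpart in the analysis of [1]. It is more computational than Section 3, because the first two steps must be estimated together.

**Theorem A.1.** *Theorem 3.1 remains true, under the same hypotheses, when (b) precedes (a) in Algorithm 2.1.*

*Proof.* Put $\gamma=1-\theta\in(0.7,1)$. Step $k$ now aims at $w^{(k)}=\gamma^kw^0$. Call a step toward $w$ *good* if it starts at a strictly feasible point and $e^Tr^+\le\frac34\min(w)$.

**Part 1: a good step is followed by good steps.** By Lemma 3.1, a good step ends at a strictly feasible point, with $w/4\le s=w+r\le7w/4$. Summing (5) and using $e^Tr^-\le e^Tr^+$ and (6) gives

$$\Phi(s;\gamma w)\le\theta^2e^Tw+\big(1-\tfrac47\gamma^2\big)e^Tr^++(4\gamma^2-1)e^Tr^-\le\big(\tfrac14+\tfrac{18}7\gamma^2\big)\min(w)\le3\gamma\min(w).$$

By (3), the next step is good. If step $k$ is good, the gap after it is at most $(n+\frac34)\max(w^{(k)})<n\exp(-k\theta)$. It therefore suffices to prove that step 1 or step 2 is good.

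**Part 2: the parameters.** Write $x^0z^0=\tau w^0$ with $\tau>0$, and put

$$\omega=w^0/\min(w^0)\ge e,\qquad N=e^T\omega\ge3,\qquad h=N^{-1/2}.$$

The hypothesis on $\delta$ reads $N(\tau-1)^2\le2\tau$, and (6) gives $\theta\le h/2$.

If $\tau\le\gamma$, then $(\gamma-\tau)^2\le\gamma(1-\tau)^2$. Hence $\Phi(x^0z^0;w^{(1)})\le2\min(w^{(1)})$, and step 1 is good. Assume from now on that $\tau>\gamma$, and put

$$T=\frac{\tau-\gamma}{\tau+\gamma}=\tanh\Big(\frac12\log\frac\tau\gamma\Big)\in(0,1),\qquad\beta=\theta+\gamma T^2.$$

Subadditivity of $\tanh$ on $[0,\infty)$ gives $T\le\frac{|\tau-1|}{\tau+1}+\frac\theta{2-\theta}$. Since $h^2\le\frac13$,

$$\frac Th\le\frac1{\sqrt{2+h^2}}+\frac1{4-h}\le(0.70711-0.157h^2)+\Big(\frac14+\frac h{16}+0.019h^2\Big)\le0.9642.$$

Here the first summand was bounded using its convexity in $h^2$. Thus $NT^2\le0.93$.

As $\beta$ increases with $\theta$ and $T$, we get $\beta/h\le\frac12+0.93h(1-h/2)$. This implies $\beta/h\le0.89$ and $\beta/h-0.72h\le0.525$, whose product bounds $N\beta^2-0.72\beta$. In summary,

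$$NT^2\le0.93,\qquad\beta<0.52,\qquad N\beta^2\le0.47+0.72\beta. \tag{7}$$

**Part 3: the first two steps.** Below, a scalar added to a vector is added to each entry. Let $\bar x=x^0/(1+T)$ and $\bar z=z^0/(1+T)$, so that $\bar x\bar z=\lambda\omega$ for a scalar $\lambda>0$. Then

$$w^{(1)}=\lambda(1-T^2)\omega,\qquad w^{(2)}=\lambda(1-\beta)\omega.$$

By the last equation of (1), the first direction has the form $\Delta x=\bar x(a-T)$, $\Delta z=-\bar z(a+T)$ for some vector $a$. By (2),

$$\sum_i\omega_ia_i^2\le NT^2\le0.93. \tag{8}$$

So the first iterate, $\bar x(1+a)$ and $\bar z(1-a)$, is strictly feasible.

Write the second direction as $(\bar x\xi,\bar z\zeta)$. It satisfies $(1-a)\xi+(1+a)\zeta=a^2-\beta$. Hence, for some vector $p$,

$$\frac{\xi+\zeta}2=ap-\frac\beta2,\qquad\frac{\xi-\zeta}2=p-\frac a2,$$

and therefore

$$\xi\zeta=\frac{\beta^2}4+(1-\beta)ap-\frac{a^2}4-(1-a^2)p^2. \tag{9}$$

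Apply (2) to the second direction plus $t$ times the first, where $t=(2-\beta/2)/(1+T)$. With $E=\beta/2+tT=2-t\in(0,2)$, this gives

$$\sum_i\omega_i\Big[(a_ip_i-E)^2-\big(p_i+(\tfrac32-E)a_i\big)^2\Big]\ge0.$$

Expand and use (8) to obtain

$$\sum_i\omega_i\Big[(1-a_i^2)p_i^2+3a_ip_i+\tfrac94a_i^2\Big]\le N\big[E^2+(3E-E^2)T^2\big].$$

For $d=3T^2/(2+2T)$, the bracket on the right equals $(E+d)^2-(TE-d)^2$. Moreover, $E+d=2T+\theta(1-T)/2$. Consequently

$$\sum_i\omega_i\Big[(1-a_i^2)p_i^2+3a_ip_i+\tfrac94a_i^2\Big]\le\Big(2\sqrt{0.93}+\tfrac14\Big)^2<4.75. \tag{10}$$

**Part 4: step 2 is good.** We claim that, for every $j$,

$$\xi_j\zeta_j\le\beta^2/4+(0.68-\beta)a_j^2. \tag{11}$$

For $a_j=0$ this is immediate from (9). Otherwise put $u=p_j/a_j$ and $\alpha=\omega_ja_j^2\in[a_j^2,0.93]$. By (9), it is enough to show that

$$(1-\beta)u-(1-\alpha)u^2\le0.93-\beta.$$

For $u\le1$ this holds because $(1-\beta)u-0.07u^2$ is increasing on $(-\infty,1]$. If it fails for some $u>1$, then

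$$u>0.93+(1-\alpha)u^2. \tag{12}$$

Put $\eta=0.93-\alpha\ge0$. The discriminant of (12) forces $1-\alpha<1/3.72$, so $\eta<0.2$. Since $u^2>u$, (12) also gives $\alpha u>0.93$, and hence $\alpha u^2>0.93^2/\alpha\ge0.93+\eta$. Using (12) again, term $j$ of (10) exceeds

$$4(1-\alpha)\alpha u^2+5.04\alpha\ge4(0.07+\eta)(0.93+\eta)+5.04(0.93-\eta)=4.9476-1.04\eta+4\eta^2.$$

Minimizing over $p_i$ shows that each other term is at least $-\frac94\omega_ia_i^4/(1-a_i^2)$. By (8), $\sum_{i\ne j}\omega_ia_i^2\le\eta$, so these terms sum to at least $-\frac94\eta^2/(1-\eta)\ge-3\eta^2$. The left side of (10) thus exceeds $4.9476-1.04\eta+\eta^2$, which is greater than $4.77$ for $0\le\eta<0.2$. This contradiction proves (11).

The right side of (11) is nonnegative. By (7) and (8), the vector $r=\lambda\omega\xi\zeta$ of step 2 therefore satisfies

$$e^Tr^+\le\lambda\Big[\frac{0.47+0.72\beta}4+0.93(0.68-\beta)\Big]\le\frac34\lambda(1-\beta)=\frac34\min(w^{(2)}).$$

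So step 2 is good. $\square$
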